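\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\F{\mathcal{F}}\def\B{\mathcal{B}}\def\dR{\mathbb{R}}\def\dZ{\mathbb{Z}}
\def\eps{\varepsilon}
\newcommand{\rrt}{{\tt RRT}$^*$}
\newcommand{\cost}{\textup{\textsc{cost}}}
\newcommand{\xnew}{x_{\text{new}}}
\newcommand{\xnear}{x_{\text{near}}}

\title{\Large\bf The Price of Sample Order in RRT*}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Solovey et al.\ proved that RRT* is asymptotically optimal with a connection radius of order $(\log n/n)^{1/(d+1)}$, where $n$ is the number of samples and $d$ is the dimension. Their proof uses the random order of the samples. We determine the radius needed when that order is lost. The results concern Euclidean path length in every dimension $d\ge2$, and nonincreasing radii with $r(n)=O(r(2n))$ and $r(n)\ge n^{-1/d}\log^2n$ for large $n$. If uniform samples are drawn in batches of doubling size and each batch is sorted by its first coordinate, then RRT* is asymptotically optimal if and only if $\sum r(n)/n=\infty$. The same holds for the dyadic grid scanned level by level. RRT* is asymptotically optimal for all low-dispersion sequences if and only if $\sum r(n)/(n\log\log n)=\infty$. In all three settings the radius $1/\log n$ suffices, whereas the radius of Solovey et al.\ can leave the solution worse than optimal by any prescribed factor, forever. For smaller batches we obtain an exact threshold when a vanishing fraction of prescribed samples may also be added.
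\end{abstract}

\section{Introduction}
The quality of a probabilistic roadmap depends only on the set of its samples. This makes roadmap guarantees easy to transfer between samplers. For instance, Janson, Ichter and Pavone~\cite{JIP} showed that {\tt PRM} is asymptotically optimal for every low-dispersion sequence, provided that its connection radius satisfies $n^{1/d}r(n)\to\infty$. They extended this to other planners that process all samples at once.

The tree built by \rrt~\cite{KF} depends also on the order of the samples. Solovey, Janson, Schmerling, Frazzoli and Pavone~\cite{SJSFP} observed that the original optimality proof overlooks this dependence. They gave a finite example of a harmful order, and proved optimality for independent uniform samples with the larger radius
\begin{equation}\label{eq:sjsfp}
r(n)=\gamma\,(\log n/n)^{1/(d+1)}.
\end{equation}
This suggests that order costs about one extra dimension. It is natural to hope that a similar radius works for deterministic sequences, or for an implementation that sorts its samples before inserting them.

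Improvements are known to spread slowly through the tree of \rrt. This motivated {\tt RRT}$^\#$~\cite{AT}, and Otte and Frazzoli~\cite{OF} bounded from below the time that \rrt{} needs to pass information across its graph. These works and the example in~\cite{SJSFP} are the closest to ours. They concern delay, and do not show that an order can prevent convergence altogether.\vspace{5pt}

\noindent\emph{Contribution.} We show that the theorem of~\cite{SJSFP} has no such extension, and we find the radius that is needed instead. For radii that are admissible (Definition~\ref{def:adm}), we give necessary and sufficient conditions for optimality with sorted doubling batches, with the dyadic grid, and with all low-dispersion sequences. Each threshold is $1/\log n$ up to a power of $\log\log n$, in every dimension. The counterexamples use the unmodified algorithm, Euclidean length, a polyhedral free space and a goal ball of fixed size.

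We also ask how large a batch can be reordered safely. If $o(n)$ prescribed points may be added to the first $n$ samples, then for the radius~\eqref{eq:sjsfp} the critical batch size has exponent $d/(d+1)$. This matches the length of the time windows in the proof of~\cite{SJSFP}. We do not address whether~\eqref{eq:sjsfp} is tight for independent samples in their original order.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:order} recalls how order enters the proof of~\cite{SJSFP} and explains the obstacle to a converse. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Fix $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\B_\rho(x)$ for the closed ball of radius $\rho$ about $x$, and $x_1,\dots,x_d$ for the coordinates of $x$. The letters $c,C$ denote positive constants that may change from line to line.

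\subsection{Motion planning}
An \emph{instance} consists of a measurable free space $\F\subseteq[0,1]^d$, points $s,t\in\F$, and a goal radius $\omega>0$. As in~\cite{SJSFP}, a path from $s$ to $t$ is \emph{robust} if its $\delta$-neighborhood lies in $\F$ for some $\delta>0$, called its clearance. We consider only instances that have a robust path, and $c^*$ is the infimum of the lengths of such paths. Two points \emph{see} each other if the segment between them lies in $\F$.

\subsection{The algorithm}
We use \rrt{} as given in~\cite[Algorithm~2]{SJSFP}, with a radius function $r$ and a fixed steering parameter $\eta>0$. It maintains a tree on a vertex set $V$, initially $\{s\}$. The length of the current tree path from $s$ to $v$ is $\cost(v)$. The \emph{connection radius} of an iteration is $\min\{r(|V|),\eta\}$, evaluated at its start. An iteration with sample $y$ has three steps.
\begin{enumerate}
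\item Let $\xnear$ be a vertex nearest to $y$. Let $\xnew$ be the point at distance $\min\{\eta,\|y-\xnear\|\}$ from $\xnear$ toward $y$. If $\xnear$ does not see $\xnew$, the iteration ends.
\item Call a vertex a neighbor if it sees $\xnew$ and lies within the connection radius of it. Add $\xnew$ to $V$. Among $\xnear$ and the neighbors, choose the parent that minimizes $\cost(\xnew)$.
\item Make $\xnew$ the parent of each neighbor whose cost is strictly reduced by doing so.
\end{enumerate}
Ties are broken arbitrarily, and a repeated sample creates a new vertex. Costs never increase, every new edge is incident to $\xnew$, and the tree path of the parent of $\xnew$ does not change during the iteration.

The solution cost $c_m$ after $m$ iterations is the least value of $\cost(v)+\|v-t\|$ over vertices $v\in\B_\omega(t)$ that see $t$, or $\infty$ if there are none. We call \rrt{} \emph{asymptotically optimal} for a sampler if $\lim_m c_m\le c^*$ almost surely on every instance.

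\subsection{Radii and samplers}
\begin{definition}\label{def:adm}
A positive function $r$ is \emph{admissible} if it is nonincreasing, $r(n)=O(r(2n))$, and $r(n)\ge n^{-1/d}\log^2n$ for all large $n$.
\end{definition}
After finitely many values are adjusted, this covers~\eqref{eq:sjsfp}, $n^{-\alpha}$ for $0\le\alpha<1/d$, and all negative powers of $\log n$. It excludes the original radius $\gamma(\log n/n)^{1/d}$ of~\cite{KF}.

\begin{definition}
A \emph{schedule} for $r$ is a sequence of integers $0=n_0<n_1<\cdots$ with $n_{k+1}=O(n_k)$ and $\inf_k b_kr_k^d>0$, where $b_k=n_k-n_{k-1}$ and $r_k=r(n_k)$. Given independent uniform points $U_1,U_2,\dots$ of $\F$, \emph{batch} $k$ consists of the $U_n$ with $n_{k-1}<n\le n_k$. The batches are processed one after another. A batch is \emph{sorted} if it is processed in nondecreasing order of the first coordinate.
\end{definition}
The condition on $b_kr_k^d$ says that a ball of radius $r_k$ in $\F$ receives, on average, at least a constant number of samples from batch $k$.

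\begin{definition}
A sequence in $[0,1]^d$ has \emph{low dispersion} if, for some $C$ and all $n$, every point of the cube is within $Cn^{-1/d}$ of one of its first $n$ terms. For $i\ge1$, \emph{level} $i$ is the set $(0,1)^d\cap(2^{-i}\dZ^d\setminus2^{1-i}\dZ^d)$. A \emph{grid scan} lists levels $1,2,\dots$ in turn, each one sorted, for example lexicographically.
\end{definition}
When \rrt{} runs on such a sequence, terms outside $\F$ are skipped. Levels $1,\dots,i$ contain fewer than $2^{di}$ points in total, and every point of the cube is within $\sqrt d\,2^{-i}$ of level $i$. In particular, a grid scan has low dispersion.

\section{The role of order}\label{sec:order}
\subsection{Review of the earlier proof}
The proof in~\cite{SJSFP} covers a robust path by $\Theta(1/r(n))$ balls and assigns to them consecutive time windows of $\Theta(nr(n))$ iterations each. If $nr(n)^{d+1}$ is a large multiple of $\log n$, then with high probability every ball receives a sample in its own window. These samples form a chain that is ordered both in space and in time, and the cost is bounded one hop at a time. We use the following version of Claim~1 of that paper.

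\begin{lemma}\label{lem:hop}
Let $v$ be a vertex and $y$ the current sample. If $\|y-v\|$ is at most the connection radius and $\B_{\|y-v\|}(y)\subseteq\F$, then $y$ becomes a vertex and $\cost(y)\le\cost(v)+\|y-v\|$.
\end{lemma}
\begin{proof}
The vertex $\xnear$ lies in this ball, so it sees $y$ and is within $\eta$ of it. Hence $\xnew=y$ is added, and $v$ is a candidate parent.
\end{proof}

\subsection{The obstacle to a converse}
In a sorted batch, an ordered chain cannot move to the left. This suggests that a route heading left advances by about one connection radius per batch. However, as noted in~\cite{SJSFP}, ordered chains are not necessary for finding a good path. One rewiring improves a whole subtree at once, and that subtree may contain long edges left over from early iterations. A lower bound must therefore control the shape of the subtrees at all times.

\section{Exact thresholds}\label{sec:main}
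In the following statements $d\ge2$, $\eta>0$, $\Lambda>1$ and $\eps\in(0,1)$ are arbitrary, and $r$ is admissible. A run is \emph{trapped} if $c_m\ge\Lambda c^*$ for all $m$. The counterexamples may depend on these parameters and on the schedule. Their free spaces are finite unions of convex polytopes.

\begin{theorem}\label{thm:batch}
Fix a schedule for $r$.
\begin{enumerate}
\item[(a)] If $\sum_kr_k=\infty$, then \rrt{} is asymptotically optimal however each batch is ordered. This remains true if arbitrary points of $\F$ are added to the batches, $O(n_k)$ of them to the first $k$.
\item[(b)] If $\sum_kr_k<\infty$ and
\begin{equation}\label{eq:large}
\sum_k r_k^{-2}\,(b_k^{-1}\log n_k)^{2/d}<\infty,
\end{equation}
then there is an instance on which \rrt{} with sorted batches is trapped with probability at least $1-\eps$.
\item[(c)] If $\sum_kr_k<\infty$, the conclusion of (b) holds without~\eqref{eq:large}, provided that suitable deterministic points are added to the batches before sorting. The first $k$ batches receive $O(r_k^{-d})=o(n_k)$ such points.
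\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:grid}
For sorted batches with $n_k=2^k$, and also for a grid scan, \rrt{} is asymptotically optimal if and only if
\[\sum_n r(n)/n=\infty.\]
If the series converges, then \rrt{} is trapped on some instance, with probability at least $1-\eps$ in the first case and surely in the second.
\end{theorem}

\begin{theorem}\label{thm:disp}
\rrt{} is asymptotically optimal for every low-dispersion sequence if and only if
\begin{equation}\label{eq:disp}
\sum_{n\ge3}\frac{r(n)}{n\log\log n}=\infty.
\end{equation}
If the series converges, then \rrt{} is trapped for some low-dispersion sequence and some instance.
\end{theorem}

\begin{remark}\label{rem:exp}
Take the radius~\eqref{eq:sjsfp} and $b_k=\Theta(n_k^\beta)$. Theorem~\ref{thm:batch}(a) applies for $\beta=d/(d+1)$, and part (c) applies for every larger $\beta\le1$. By part (b), sorting alone causes failure once $\beta>1-\frac{2}{(d+1)(d+2)}$. Next, take $r(n)=n^{-\alpha}$ with $1/(d+1)<\alpha<1/d$. Part (c) then applies already for $b_k=\Theta(r_k^{-d})$. Thus the exponent $1/(d+1)$ cannot be improved by any argument that tolerates $o(n)$ added samples together with reordering inside batches of $O(1)$ samples per connection ball.
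\end{remark}

The positive statements follow from the chain argument of~\cite{SJSFP}, with the balls chosen adaptively (Section~\ref{sec:suf}). The negative statements all use one family of instances (Section~\ref{sec:inst}). A long route climbs over a ridge and always moves to the right. A short route passes under the ridge, overshoots the goal, and returns to the left. We track the \emph{front}, which records how far left the short route has come.

The idea is to use the accuracy of \rrt{} on the long route against it. A sorted batch finds that route with a very small additive error $\Delta$ (Section~\ref{sec:scaf}). A tree path over the ridge then has too little spare length to move left by more than $O(\Delta)$. So a subtree captured by the short route extends only $O(\Delta)$ to the left, and an entire sorted batch moves the front by $O(\Delta)$ (Section~\ref{sec:front}). These moves have a finite sum, and the front stops before it reaches the goal (Section~\ref{sec:nec}).

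\subsection{Proofs of sufficiency}\label{sec:suf}
Fix an instance and $\theta\in(0,1)$. Take a robust path of length at most $c^*+\theta$ and clearance $\delta\le\omega$. Choose points $s=p^0,\dots,p^M=t$ in order along it, with consecutive distances at most $\delta/4$, and set $\xi=\min\{\delta/4,\theta/M,\eta\}$. Suppose that the run is divided into consecutive periods, and that the connection radius throughout period $k$ is at least $\rho_k$, where $0<\rho_k\le\xi$.

We follow a \emph{walker} $v$, initially at $s$, with an index $i$, initially $1$. At the start of period $k$, increase $i$ as long as $i\le M$ and $\|v-p^i\|\le\xi$. If $i>M$, the walker has finished, and we set $B_k=\B_{\theta\rho_k/2}(t)$. Otherwise let $B_k$ be the ball of radius $\theta\rho_k/2$ centered at distance $\rho_k/2$ from $v$ toward $p^i$. In a \emph{successful} period we select a sample of that period lying in $B_k$, and an unfinished walker moves to it.

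\begin{lemma}\label{lem:walk}
Every $B_k$ lies in $\F$. If the sum of $\rho_k$ over successful periods is infinite, then $\lim_mc_m\le\frac{1+\theta}{1-\theta}(c^*+2\theta)+\theta$.
\end{lemma}
\begin{proof}
A move to any point of $B_k$ has length at most $(1+\theta)\rho_k/2\le\rho_k$, and reduces the distance to $p^i$ by at least $(1-\theta)\rho_k/2$. When index $i$ begins, that distance is at most $\|p^i-p^{i-1}\|+\xi\le\delta/2$. Hence $B_k\subseteq\B_{\delta/2}(p^i)\subseteq\F$, and Lemma~\ref{lem:hop} applies to every move. The reductions add up to at most $c^*+\theta+M\xi\le c^*+2\theta$. So the walker finishes at a vertex within $\xi$ of $t$, whose cost is at most $\frac{1+\theta}{1-\theta}(c^*+2\theta)$.
\end{proof}

In each case below we verify the hypothesis of Lemma~\ref{lem:walk} and let $\theta\to0$ along a sequence.

\begin{proof}[Proof of Theorem~\ref{thm:batch}(a)]
Fix an integer $A$, and consider all runs in which, for every $k$, the first $k$ batches have at most $An_k$ points including the additions. Use the batches as periods, with $\rho_k=\min\{\xi,r(An_k)\}\ge cr_k$. Select the $U_n$ of least index in batch $k$ that lies in $B_k$, if there is one. The walker then does not depend on the order or on the added points.

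Given the earlier batches, period $k$ succeeds with a probability that depends only on $k$ and is at least $1-\exp(-cb_kr_k^d)$. The successes are therefore independent, with probabilities bounded away from zero. A series of independent, uniformly bounded, nonnegative terms diverges almost surely if the series of its means does. So Lemma~\ref{lem:walk} applies almost surely, for all $A$ simultaneously.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:grid}]
By monotonicity, the series $\sum r(n)/n$, $\sum r(2^k)$ and $\sum r(2^{dk})$ converge or diverge together. By admissibility $n_k=2^k$ is a schedule, so Theorem~\ref{thm:batch}(a) covers the random case. For a grid scan, use the levels as periods, with $\rho_k=\min\{\xi,r(2^{dk})\}$. For large $k$ we have $\theta\rho_k/2\ge\sqrt d\,2^{-k}$, so period $k$ succeeds.
\end{proof}

For Theorem~\ref{thm:disp} we use the following observation. Suppose that integers $N_j$ satisfy $\log(N_{j+1}/N_j)=\Theta(\log j)$. Then $\log\log N_j=\Theta(\log j)$, so the sum of $1/(n\log\log n)$ over $N_j<n\le N_{j+1}$ is $\Theta(1)$. Since $r$ is monotone,
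\begin{equation}\label{eq:cond}
\text{\eqref{eq:disp} holds}\iff\sum_jr(N_j)=\infty.
\end{equation}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:disp}]
Let $N_j=(j!)^{3d}$. Period $j$ consists of terms $N_{j-1}+1,\dots,N_j$, and $\rho_j=\min\{\xi,r(N_j)\}$. By~\eqref{eq:cond}, $\sum\rho_j$ diverges, and it still does when restricted to those $j$ with $\rho_j\ge j^{-2}$. Let $C$ be the dispersion constant. For large such $j$, the ball $B_j$ contains at least
\[c\rho_j^dN_j\ge cj^dN_{j-1}>N_{j-1}\]
disjoint balls of radius $CN_j^{-1/d}$. Each contains one of the first $N_j$ terms. One of these terms belongs to period $j$, which therefore succeeds.
\end{proof}

\subsection{The instance}\label{sec:inst}
Fix an irrational $a$ with $0<a<1/(26\Lambda)$. Define the convex sets
\[K^\pm=\{x\in[0,1]^d:x_2\ge a,\ \pm(x_1-3a)\ge a(1-2x_2)\}.\]
Their union $\F_0$ is a box from which a triangular ridge has been removed. In the $(x_1,x_2)$-plane, the apex of the ridge is $q=(3a,1/2)$. Put
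\[R=\F_0\cap\{x_1\ge3a\},\qquad\Gamma=\F_0\cap\{x_1=3a\}.\]
Then $R=K^+\cap\{x_1\ge3a\}$ is convex, and so is $\F_0\cap\{x_1\le3a\}$. The set $\Gamma$ is the opening above the ridge, on which $x_2\ge1/2$.

For $0<\tau\le a/4$, the \emph{tunnel} $T$ consists of the points of the cube with $x_2\le a$ whose first two coordinates are within $\ell_\infty$-distance $\tau$ of the polygonal line
\[(a,a),\ (a,a/2),\ (8a,a/2),\ (8a,a).\]
The instance has $\F=\F_0\cup T$, $s=(a,2a,\frac12,\dots,\frac12)$, $t=(5a,2a,\frac12,\dots,\frac12)$ and $\omega=a$. The width $\tau$ is chosen last, and \emph{no constant below depends on it}.

Going down from $s$, along the tunnel, up to height $2a$ and left to $t$ is a robust path. Hence $c^*\le13a<1/(2\Lambda)$. Every path from $s$ to $t$ that meets $\Gamma$ has length at least $1-4a>1/2$. A curve in $\F$ can enter $R$ only through $\Gamma$ or through the right mouth of the tunnel, where $x_1>7.5a$.

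For $x\in\dR^d$ define
\[D(x)=\min_{y\in\Gamma}\big(\|s-y\|+\|y-x\|\big).\]
This function is convex, as a partial minimum of a convex function over a convex set. Every curve from $s$ to $x$ that meets $\Gamma$ has length at least $D(x)$.

For $x\in R$, the minimum is attained by a path $\pi_x\subseteq\F_0$ of at most two segments, which we now describe. Write $x=(x',x'')$ with $x'\in\dR^2$. The planar projection of $\pi_x$ is the segment $s'x'$ if this passes through or above $q$, and is the polygonal line $s'qx'$ otherwise. Its length $\ell_x$ lies in $[1/4,3]$. The other coordinates change at the constant rate $\psi_x=(x''-s'')/\ell_x$ per unit of planar length. This is optimal because a curve of planar length $\ell$ from $s$ to $x$ has length at least $(\ell^2+\|x''-s''\|^2)^{1/2}$.

Each planar segment of $\pi_x$ points to the right and has slope at most $1/(2a)$ in absolute value. Also $(1+\|\psi_x\|^2)^{1/2}\le2\sqrt d$. So the unit direction of each segment of $\pi_x$ has first coordinate at least
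\[\kappa=a/(2\sqrt d).\]

\begin{lemma}\label{lem:back}
If $w\in R\setminus\Gamma$, $u\in\dR^d$ and $D(u)+\|w-u\|\le D(w)+\Delta$, then $u_1\le w_1+\Delta/\kappa$.
\end{lemma}
\begin{proof}
Let $\pi_w$ cross $\Gamma$ at $y$, and let $g=(w-y)/\|w-y\|$. The function $x\mapsto\|s-y\|+\|y-x\|$ dominates $D$, equals it at $w$, and has gradient $g$ there. So the convex function $D$ has subgradient $g$ at $w$, that is, $D(w)-D(u)\le g\cdot(w-u)$. Let $e$ be the first coordinate vector. Since $g_1\ge\kappa$, we have $\|g-\kappa e\|\le1$, and therefore
\begin{align*}
\Delta&\ge\|w-u\|-g\cdot(w-u)\\
&\ge(g-\kappa e)\cdot(w-u)-g\cdot(w-u)=\kappa(u_1-w_1).\qedhere
\end{align*}
\end{proof}

\subsection{The front}\label{sec:front}
\begin{definition}
A vertex is \emph{direct} if it lies in $R$ and its current tree path, viewed as a curve, avoids $\Gamma$. The \emph{front} is the minimum of $7a$ and the first coordinates of all vertices that have been direct at the end of some iteration so far.
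\end{definition}

\begin{lemma}\label{lem:trap}
The front equals $7a$ as long as no sample has fallen in $T\setminus\F_0$. If the front always exceeds $6a$, the run is trapped.
\end{lemma}
\begin{proof}
While all samples lie in the half-space $x_2\ge a$, so do all vertices and edges. The tree then lies in $\F_0$, and every tree path to $R$ meets $\Gamma$. For the second claim, the goal ball lies in $R\cap\{x_1\le6a\}$. Every solution therefore meets $\Gamma$, and $c_m>1/2>\Lambda c^*$.
\end{proof}

\begin{definition}
Let $0<\Delta\le\Delta_0:=\min\{\eta/2,\kappa a/8\}$. An iteration is \emph{$\Delta$-accurate} if, at its start,
\begin{enumerate}
\item[(i)] every vertex $x\in R$ has $\cost(x)\le D(x)+\Delta$,
\item[(ii)] every point of $R$ is within $\Delta$ of a vertex, and
\item[(iii)] the connection radius is at most $\Delta$.
\end{enumerate}
\end{definition}

The next lemma accounts for the full effect of rewiring, including its effect on descendants.

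\begin{lemma}\label{lem:front}
If a $\Delta$-accurate iteration with sample $y$ lowers the front from $f$ to $f'<f$, then
\[f-\Delta\le y_1\le f'+2\Delta/\kappa.\]
\end{lemma}
\begin{proof}
Some vertex $w$ with $w_1=f'<7a$ is direct after the iteration and was not direct before it. Its new tree path must contain $\xnew$. We first show that the part of this path from $\xnew$ to $w$ lies in the half-space
\begin{equation}\label{eq:half}
x_1\le f'+2\Delta/\kappa.
\end{equation}
This is clear if $w=\xnew$. Otherwise let $v$ be the vertex after $\xnew$ on the path. The part from $v$ to $w$ consists of old edges, so it was also the final part of the old path of $w$. The old path meets $\Gamma$ and this part does not, so the old path meets $\Gamma$ before $v$. For every point $u$ of the part from $v$ to $w$, the old cost of $w$ is therefore at least $D(u)+\|w-u\|$. By (i) and Lemma~\ref{lem:back}, $u_1\le f'+\Delta/\kappa$. By (iii), $\|\xnew-v\|\le\Delta$. This proves~\eqref{eq:half}.

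The part from $\xnew$ to $w$ ends in $R$, avoids $\Gamma$, and stays in $\{x_1<7.5a\}$. Hence $\xnew\in R$. Since $\xnew$ lies on the segment from $\xnear$ to $y$, no old vertex is closer to it than $\xnear$. By (ii), $\|\xnew-\xnear\|\le\Delta<\eta$. Thus $\xnew=y$, and~\eqref{eq:half} gives the upper bound on $y_1$.

The parent of $y$ is $\xnear$ or a neighbor, so it is within $\Delta$ of $y$. The edge between them avoids $\Gamma$ and satisfies $x_1\le f'+3\Delta/\kappa<7.5a$. The parent therefore lies in $R$ and is direct. Its path did not change, so it was direct before the iteration, and its first coordinate is at least $f$. This gives $y_1\ge f-\Delta$.
\end{proof}

\begin{corollary}\label{cor:front}
Consider consecutive $\Delta$-accurate iterations, before which the front is at least $z$.
\begin{enumerate}
\item[(a)] If their samples are sorted, the front afterwards is at least $z-3\Delta/\kappa$.
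\item[(b)] If their samples avoid the slab $\{z-\Delta\le x_1\le z+2\Delta/\kappa\}$, the front afterwards is at least $z$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the first sample that lowers the front has $y_1\ge z-\Delta$, and hence so do all later samples. Every new value of the front is thus at least $z-\Delta-2\Delta/\kappa$. In (b), while the front is at least $z$, a sample that lowers it has $y_1\ge z-\Delta$. It then has $y_1>z+2\Delta/\kappa$, so the new front exceeds $z$.
\end{proof}

\subsection{Accuracy from sorted batches}\label{sec:scaf}
\begin{definition}
A finite set $P\subseteq\F_0$ is a \emph{$(\rho,E)$-scaffold} if for every $x\in R$ there are $L\ge1$ points $v^1,\dots,v^L\in P$, with strictly increasing first coordinates, such that with $v^0=s$:
\begin{enumerate}
\item[(i)] $\|v^i-v^{i-1}\|\le\rho$ and $\B_{\|v^i-v^{i-1}\|}(v^i)\subseteq\F_0$ for $1\le i\le L$;
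\item[(ii)] the segment $v^Lx$ lies in $\F_0$ and has length at most $\rho$;
\item[(iii)] the polygonal line $v^0\cdots v^Lx$ has length at most $D(x)+E$.
\end{enumerate}
\end{definition}

Let $Q=[1/2,1]^2\times[0,1]^{d-2}\subseteq R$. Samples in $Q$ will serve to bound $|V|$ from below.

\begin{lemma}\label{lem:acc}
Suppose that a sorted batch contains a $(\rho,E)$-scaffold with $\rho\le\Delta_0$, and is processed with connection radius at least $\rho$. Afterwards, every point of $R$ is within $\rho$ of a vertex, and every sample in $Q$ becomes a vertex. Moreover, for as long as the connection radius stays at least $\rho$, every vertex $x\in R$ has $\cost(x)\le D(x)+E$.
\end{lemma}
\begin{proof}
Fix $x\in R$. Its points $v^1,\dots,v^L$ arrive in this order. By Lemma~\ref{lem:hop} they become vertices, and $\cost(v^L)+\|v^L-x\|\le D(x)+E$ from the moment $v^L$ is added. If $x$ is a vertex older than $v^L$, the rewiring step at $v^L$ gives the cost bound. If $x$ is added later, $v^L$ is a candidate parent. Finally, the vertex nearest to a later sample in $Q$ is within $\rho\le\min\{a,\eta\}$ of it. That vertex lies in the convex set $R$, so the sample is added.
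\end{proof}

\begin{lemma}\label{lem:scaf}
There are $c,C>0$, depending only on $a$ and $d$, such that for $0<\rho\le\min\{1,\Delta_0\}$:
\begin{enumerate}
\item[(a)] If $h\le c\rho$, every finite $P\subseteq\F_0$ that meets all balls of radius $h$ contained in $\F_0$ is a $(\rho,C(\rho+h^2/\rho^2))$-scaffold.
\item[(b)] There is a $(\rho,3\rho)$-scaffold with at most $C\rho^{-d}$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o=(3a,\frac34,\frac12,\dots,\frac12)$, so that $\B_{a/4}(o)\subseteq K^-\cap K^+$. Put
\[\lambda=\frac{\rho}{2\sqrt d},\quad\mu=\frac{\lambda a}{4},\quad H(x)=(1-\lambda)x+\lambda o.\]
If $x\in K^\pm$, then $\B_\mu(H(x))\subseteq K^\pm$ by convexity. So for $x\in\F_0$, every point of this ball is joined to $x$ by a segment in $\F_0$ of length at most $\rho$.

The \emph{guide} of $x\in R$ is the segment from $s$ to $H(s)$ followed by $H(\pi_x)$. It has at most three straight pieces, and the unit direction of each has first coordinate at least $\kappa$. Its length is between $1/8$ and $D(x)+\rho$. Its $\mu$-neighborhood lies in $\F_0$; for the first piece this follows from $\B_{a/4}(s)\cup\B_{a/4}(o)\subseteq K^-$. Place \emph{marks} $s=p^0,\dots,p^L=H(x)$ on the guide, with equal arclength spacing between $\mu/8$ and $\mu/4$. Then $L\le C/\rho$.

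(a) Assume $h\le\kappa\mu/32$, and for $i\ge1$ choose $v^i\in P$ within $h$ of $p^i$. Each step $v^i-v^{i-1}$ has length at most $\mu/2$ and first coordinate at least $\kappa\mu/8-2h>0$. Since $\B_{\mu/2}(v^i)\subseteq\B_\mu(p^i)$, conditions (i) and (ii) hold.

Suppose that $p^{i-1}$ and $p^i$ lie on one straight piece. The step has a component $A_i\ge\mu/16$ along the piece and a transverse component of norm at most $2h$. Its length is thus at most $A_i+32h^2/\mu$. On each piece the $A_i$ telescope, to at most $2h$ plus the distance between the first and last marks on it. At most two steps straddle a corner, and each exceeds the corresponding arclength by at most $2h$. The length in (iii) is therefore at most
\[D(x)+2\rho+10h+32Lh^2/\mu\le D(x)+C(\rho+h^2/\rho^2).\]

(b) Let $\phi_x\in(-\pi/2,\pi/2)$ be the angle of the last planar segment of $\pi_x$, and let $\phi_*$ be the angle of $q-s'$. For $\phi\ge\phi_*$, let $\sigma_\phi$ be the ray from $s'$ with angle $\phi$. For $\phi<\phi_*$, let $\sigma_\phi$ go from $s'$ to $q$ and continue with angle $\phi$. Parametrize these curves by arclength. Then
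\[\pi_x(\ell)=(\sigma_{\phi_x}(\ell),\ s''+\ell\psi_x),\qquad0\le\ell\le\ell_x.\]
Both this point and the length $\ell(1+\|\psi_x\|^2)^{1/2}$ traveled to reach it are Lipschitz functions of $(\phi_x,\psi_x,\ell)$, which ranges over a bounded set.

Partition the range of $(\phi_x,\psi_x)\in\dR^{d-1}$ into $O(\rho^{1-d})$ cells of diameter at most $c\rho$. For each nonempty cell choose $\bar x\in R$ with parameters in the cell, and with $\ell_{\bar x}$ within $c\rho$ of its supremum over the cell. Let $P$ consist of the marks on the guides of the chosen points. Then $|P|\le C\rho^{-d}$.

Given $x\in R$, take the $\bar x$ of its cell and set $u=\pi_{\bar x}(\min\{\ell_x,\ell_{\bar x}\})$. For small $c$ we have $\|u-x\|\le\mu/2$, and the length of $\pi_{\bar x}$ up to $u$ is at most $D(x)+\rho$. Use the marks on the guide of $\bar x$ up to $H(u)$. The last one is within $\mu/4$ of $H(u)$, so it lies in $\B_\mu(H(x))$. Conditions (i)--(iii) follow with $E=3\rho$.
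\end{proof}

\subsection{Proofs of necessity}\label{sec:nec}
\begin{proof}[Proof of Theorem~\ref{thm:batch}(b)]
Set $\rho_k=r_{k+1}\ge cr_k$ and $h_k=\sqrt d\,(3b_k^{-1}\log n_k)^{1/d}$. Consider the events
\begin{itemize}
\item[$\mathcal E_k$:] batch $k$ meets every ball of radius $h_k$ contained in $\F_0$;
\item[$\mathcal E'_k$:] at least $n_k/5$ of $U_1,\dots,U_{n_k}$ lie in $Q$.
\end{itemize}
Every ball of radius $h_k$ contains a cell of the cubic grid of side $h_k/\sqrt d$. For $k\ge2$, at most $n_k$ cells lie in $\F_0$, and batch $k$ misses each with probability at most $n_k^{-3}$. So $\mathcal E_k$ fails with probability at most $n_k^{-2}$. Each $U_n$ lies in $Q$ with probability at least $1/4$, so $\mathcal E'_k$ fails with probability at most $e^{-n_k/200}$, by Hoeffding's inequality. Choose $k_0$, independently of $\tau$, so that with probability at least $1-\eps/2$ all these events hold for $k\ge k_0$. We assume from now on that they do.

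Since $\rho_k\to0$ and $h_k/\rho_k\to0$, we may also take $k_0$ large enough that Lemmas~\ref{lem:scaf}(a) and~\ref{lem:acc} apply to every batch $k\ge k_0$, with $\rho=\rho_k$. Here we use that $|V|\le n_{k+1}$ at the start of every iteration through batch $k+1$, so that the connection radius stays at least $\rho_k$.

After batch $k_0$, every sample in $Q$ is added. For large $k$ we thus have $|V|\ge n_k/5-n_{k_0}\ge n_k/6$ after batch $k$, and the connection radius is from then on at most $Cr_k$. Consequently, for all $k$ beyond a deterministic index, the iterations of batch $k+1$ are $\Delta_k$-accurate, where
\[\Delta_k=C(r_k+h_k^2/r_k^2).\]
By assumption $\sum\Delta_k<\infty$. Choose $J$ beyond that index with $\sum_{k\ge J}3\Delta_k/\kappa<a$. Then choose $\tau$ so small that, with probability at least $1-\eps/2$, none of $U_1,\dots,U_{n_J}$ lies in $T$. In that case the front is $7a$ after batch $J$. By Corollary~\ref{cor:front}(a) it always exceeds $6a$, and Lemma~\ref{lem:trap} completes the proof.
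\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}(c)]
Start from a large index $k_1$, and let $k_{j+1}$ be the first $k$ with $r_k\le r_{k_j}/2$. Set $\rho_j=r(2n_{k_{j+1}})$. Admissibility and $n_{k+1}=O(n_k)$ give
\[\rho_j\ge cr_{k_{j+1}-1}\ge cr_{k_j}/2.\]
Add to batch $k_j$ the $(\rho_j,3\rho_j)$-scaffold of Lemma~\ref{lem:scaf}(b). Summing a geometric series, the first $k$ batches receive at most $Cr_k^{-d}$ points, with $C$ independent of $k_1$. Since $r_k^{-d}=o(n_k)$, this number is at most $n_k$ for all $k\ge k_1$ if $k_1$ is large. The connection radius is then at least $\rho_j$ through batch $k_{j+1}$, so Lemma~\ref{lem:acc} applies.

Take $k_1$ large enough also that, with probability at least $1-\eps/2$, the events $\mathcal E'_k$ hold for all $k\ge k_1$. As in the previous proof, the connection radius after batch $k$ is then at most $Cr_k$ for large $k$. If $k_j\le k<k_{j+1}$, then $\rho_j\le r_k$, so the iterations of batch $k+1$ are $Cr_k$-accurate. As $\sum r_k<\infty$, we can choose $J$ and $\tau$ and conclude as before. The added points lie in $\F_0$, so they do not affect the first claim of Lemma~\ref{lem:trap}.
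\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:grid}]
For $n_k=2^k$, admissibility makes the terms of~\eqref{eq:large} $O(k^{2/d-4})$, so Theorem~\ref{thm:batch}(b) applies.

For a grid scan, repeat the proof of Theorem~\ref{thm:batch}(b) with the levels as batches, $n_k=2^{dk}$ as an upper bound on the number of samples, and $h_k=\sqrt d\,2^{-k}$. The event $\mathcal E_k$ now holds surely. In place of $\mathcal E'_k$, level $k$ has at least $c2^{dk}$ points in $Q$. Since $h_k^2/r(2^{dk})^2=O(k^{-4})$, we again have $\sum\Delta_k<\infty$. Finally, $a$ is irrational, so no dyadic point projects onto the center line of the tunnel. For small $\tau$ the tunnel therefore misses the first $J$ levels.
\end{proof}

For the last proof we slow the front further. A thin slab around it is sampled ahead of time, after which the dispersion bound lets us avoid that slab for many levels.

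\begin{proof}[Proof of necessity in Theorem~\ref{thm:disp}]
Let $i_j=\lceil d^{-1}\log_2j!\rceil$, which is strictly increasing for large $j$, and let $N_j=2^{di_j}=\Theta(j!)$. By~\eqref{eq:cond}, $\sum r(N_j)<\infty$, and monotonicity gives $r(N_j)=O(1/j)$. Put
\[\Delta_j=C_0\big(r(N_j)+j^{-2}\big),\]
where $C_0$ is a large constant. Take $J$ large, with $\sum_{j\ge J}3\Delta_j/\kappa<a$. Define $z_J=7a$, $z_{j+1}=z_j-3\Delta_j/\kappa$, and
\[S_j=\{z_j-\Delta_j\le x_1\le z_j+2\Delta_j/\kappa\}.\]
The sequence begins with a grid scan of the levels below $i_J$. It continues in rounds $j=J,J+1,\dots$, each with two parts.
\begin{itemize}
\item The \emph{head} is one sorted batch. It contains level $i_j$, together with the points of $S_j$ whose level is strictly between $i_j$ and $i_{j+1}$.
\item The \emph{tail} lists the remaining points of those intermediate levels, level by level.
\end{itemize}

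We first check the dispersion. The number of slab points moved into the head of round $j$ is
\[O\big(\Delta_jN_{j+1}+N_{j+1}^{1-1/d}\big)=O(N_j).\]
Let $i$ be the lowest level not contained in the first $n$ terms, and suppose that $i_j\le i<i_{j+1}$ with $j\ge J$. Each of these terms has level at most $i$ or is a slab point of round $j$. Hence $n=O(2^{di})$. All of level $i-1$ is present, so the sequence has low dispersion.

Next we check accuracy. Through round $j+1$, the connection radius is at least $\rho_j=r(N_{j+2})$. With $h_j=\sqrt d\,2^{-i_j}$, admissibility gives
\[\rho_j\ge N_{j+2}^{-1/d}\log^2N_{j+2}\ge cj^{2-2/d}h_j\ge cjh_j.\]
By Lemma~\ref{lem:scaf}(a), the head of round $j$ contains a $(\rho_j,C(\rho_j+j^{-2}))$-scaffold. For large $J$, Lemma~\ref{lem:acc} already applies to a level of the initial grid scan, so every sample in $Q$ during the rounds is added. Thus $|V|\ge cN_j$ after the head of round $j$, and the connection radius is then at most $Cr(N_j)$. These constants do not depend on $C_0$ or $J$. If we choose first $C_0$ and then $J$ large enough, Lemma~\ref{lem:acc} shows that the tail of round $j$ and the head of round $j+1$ are $\Delta_j$-accurate.

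Choose $\tau$ so that the tunnel misses all levels below $i_{J+1}$. The front is then $z_J$ after the head of round $J$. Suppose that it is at least $z_j$ after the head of round $j$. The tail avoids $S_j$, so it preserves this bound by Corollary~\ref{cor:front}(b). After the next head the front is at least $z_{j+1}$, by Corollary~\ref{cor:front}(a). Every $z_j$ exceeds $6a$, so the run is trapped by Lemma~\ref{lem:trap}.
\end{proof}

\section{Conclusion}\label{sec:con}
The polynomially small radius of~\cite{SJSFP} depends on the order of the samples, and good coverage cannot replace that order. Among admissible radii, sorted doubling batches, grid scans and worst-case low-dispersion sequences all have their threshold near $1/\log n$. By contrast, {\tt PRM} on a low-dispersion sequence needs only $n^{1/d}r(n)\to\infty$~\cite{JIP}.

One gap remains in Theorem~\ref{thm:batch}. For batches too small to satisfy~\eqref{eq:large}, our lower bound uses added samples. We do not know whether reordering alone causes failure whenever $\sum r_k<\infty$. For the radius~\eqref{eq:sjsfp} in the plane, this concerns batches of size $n^\beta$ with $2/3<\beta\le5/6$.

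\begin{thebibliography}{9}
\bibitem{JIP} L.~Janson, B.~Ichter, and M.~Pavone, ``Deterministic sampling-based motion planning: Optimality, complexity, and performance,'' \emph{Int. J. Robotics Research}, vol.~37, no.~1, 2018. arXiv:1505.00023.
\bibitem{KF} S.~Karaman and E.~Frazzoli, ``Sampling-based algorithms for optimal motion planning,'' \emph{Int. J. Robotics Research}, vol.~30, no.~7, 2011. arXiv:1105.1186.
\bibitem{SJSFP} K.~Solovey, L.~Janson, E.~Schmerling, E.~Frazzoli, and M.~Pavone, ``Revisiting the asymptotic optimality of RRT*,'' in \emph{IEEE Int. Conf. on Robotics and Automation}, 2020. arXiv:1909.09688.
\bibitem{AT} O.~Arslan and P.~Tsiotras, ``The role of vertex consistency in sampling-based algorithms for optimal motion planning,'' arXiv:1204.6453, 2012.
\bibitem{OF} M.~Otte and E.~Frazzoli, ``RRT$^{\mathrm X}$: Asymptotically optimal single-query sampling-based motion planning with quick replanning,'' \emph{Int. J. Robotics Research}, vol.~35, no.~7, 2016.
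\end{thebibliography}
\end{document}
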